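\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\inr}{\mathcal{I}}
\newcommand{\onr}{\mathcal{O}}
\newcommand{\aux}{\mathcal{A}}
\newcommand{\wt}{\mathcal{W}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\be}{\boldsymbol{B}}
\newcommand{\nw}{\boldsymbol{\mathcal{N}}}
\newcommand{\impl}{\boldsymbol{\mathcal{M}}}
\newcommand{\act}{\mathit{act}}
\newcommand{\pairs}{\mathit{pairs}}
\newcommand{\emb}{\sqsubseteq}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof that Positive Neural Networks Implement Monotone-Regular Behaviors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

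\textbf{Abstract.}
Ameloot and Van den Bussche proved that positive neural networks have only monotone-regular behaviors, and that they implement all such behaviors with a delay of one time unit, using one auxiliary neuron for each state-symbol pair of an automaton.
We give a shorter, self-contained proof, with the same delay and the same number of neurons.
One formula defines all weights, and one inequality determines when any neuron fires.
Correctness is then an induction whose step consists of three set equalities.
The same argument gives their zero-delay theorem for converging languages.

\section{Introduction}

\paragraph*{Positive neural networks}
A positive neural network is a recurrent network of threshold neurons without negative weights.
In each time step it reads a symbol, namely, the set of input neurons that are active in that step.
Since nothing inhibits, additional input activity can never silence an output neuron.

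\paragraph*{Expressivity study}
\citet{ameloot2015} determined what these networks compute.
They call a behavior \emph{monotone-regular} when each output neuron signals the occurrences of patterns from a regular language, ignoring any surplus activity in the input.
Their main result has two parts.%
\footnote{These are their Theorems~4.1 and~4.5. We use the numbering of the arXiv version throughout.}
The upper bound says that every positive network has such a behavior.
The lower bound, where most of the work lies, converts nondeterministic automata for the patterns into a network of prescribed size that responds with a delay of one time unit.

Their proof of the lower bound distinguishes four kinds of neurons: trigger neurons that begin a pattern, neurons that continue a pattern with an empty symbol, neurons that continue it with a nonempty symbol, and output neurons.
Each kind has its own weights, and those of the third kind rest on three inequalities that are treated in an appendix.
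Correctness is shown in two directions.
One direction traces an output activation back to a trigger neuron along a chain of activations.
The other shortens an accepting run so that it does not revisit the start state, and follows it through the network with a case analysis on the kinds of neurons.

\paragraph*{A shorter proof}
We keep their set of neurons, but we regard the start state as \emph{permanently present} in the network, at no cost other than a lower threshold for the neurons that depend on it.
Beginning a pattern is then the same as continuing one.
In fact every neuron, including the output neuron, now asks a question of the same form:
\begin{quote}
Is some state of the set $P$ present, and are all input neurons of the set $S$ active?
\end{quote}
This lets us compute the whole set of present states at once.
It is the set of states that the automaton reaches on strings embedded in the input, because both sets obey the same recursion.

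\paragraph*{Relevance}
The resulting proof has no case analysis on kinds of neurons, no activation chains, no time indices, and no separate directions for the lower bound.
Returns to the start state need no attention in the simulation, and the assumption that all states are reachable is dropped.
Moreover, the zero-delay theorem of \citet{ameloot2015} needs no new weights: we only let the output neuron ask a different question.

\paragraph*{Outline}
Section~\ref{sec:relwork} credits the ideas that we use, and Section~\ref{sec:prelim} gives the definitions.
The main result is proved in Sections~\ref{sub:upper} and~\ref{sub:lower}.
Sections~\ref{sub:separation} and~\ref{sub:zero} treat zero delay, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:relwork}

The closest work is that of \citet{ameloot2015}, and we know of no other proof of their result.
The model and all theorems below are theirs.
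We also take from them the choice of auxiliary neurons, the removal of empty symbols at the start state, and the idea of combining an ``and'' with an ``or'' in one neuron by making a single input as heavy as all relevant memory neurons together.
Our proof of the upper bound is a condensed form of theirs.
Our contribution is the uniform wiring in the lower bound and the correctness argument that it permits.

The regularity of the events recognized by finite neural networks goes back to \citet{kleene1956}.
\citet{minsky1967} simulates a deterministic machine with one neuron for each state-symbol pair, in a setting where each symbol has its own input line.
Nondeterminism is exploited by \citet{sima1998}, for threshold networks with inhibition and a single input neuron, and by \citet{carrasco1999}, for sigmoid networks.
\citet{dhayalkar2025} tracks sets of states by thresholded matrix products, but there the input symbol selects the weight matrix, whereas our weights are fixed.

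Our invariant combines familiar ideas from automata theory.
Tracking a set of states is the subset construction of \citet{rabin1959}; \citet{ameloot2015} recall it as motivation, although their lower bound argues about individual runs.
Reinserting the start state at every step is the usual way to search a text for a regular pattern \citep{thompson1968}.
In that area, \citet{navarro2001} split an update into a test on predecessor states and a test on the symbol, as our neurons do.
Letting a transition accept all symbols above its label is the usual way to obtain the monotone closure of a regular language, see e.g.\ \citet{kuperberg2022}.
Finally, absorbing a constant signal into a threshold is the standard treatment of a bias.

These works are cited for credit only.
The one outside fact that we use is that the intersection of two regular languages is regular \citep{rabin1959}.

\section{Preliminaries}
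\label{sec:prelim}

The definitions are those of \citet{ameloot2015}, written recursively where convenient.

\subsection{Finite Automata and Regular Languages}

We write $\eps$ for the empty string, and $\alpha T$ for the string $\alpha$ followed by the symbol $T$.
An \emph{automaton} $M=(Q,\Sigma,\delta,s,F)$ has a finite state set $Q$, a finite alphabet $\Sigma$, a start state $s\in Q$, accepting states $F\subseteq Q$, and a set of successors $\delta(p,S)\subseteq Q$ for each $p\in Q$ and $S\in\Sigma$.
For $P\subseteq Q$, let $\delta(P,S)=\bigcup_{p\in P}\delta(p,S)$.

A \emph{run} on a string $\beta$ is a path of transitions that begins in $s$ and spells $\beta$.
The set $\delta^*(\beta)$ of states in which such runs end satisfies
\[
    \delta^*(\eps)=\set{s},\qquad \delta^*(\beta S)=\delta(\delta^*(\beta),S).
\]
A run is \emph{accepting} if it ends in $F$.
The automaton \emph{recognizes} the language $\set{\beta\mid\delta^*(\beta)\cap F\neq\emptyset}$, and languages of this form are \emph{regular}.

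\subsection{Monotone-regular Behaviors}

Fix disjoint finite sets $\inr$ and $\onr$ of \emph{input} and \emph{output} neurons.
From now on, the symbols are the subsets of $\inr$.
A \emph{behavior} $\be$ assigns a set $\be(\alpha)\subseteq\onr$ to every nonempty string $\alpha$.

A string $\alpha$ \emph{embeds} a string $\beta$, written $\beta\emb\alpha$, if $\beta$ is at most as long as $\alpha$ and, with the two strings aligned at their right ends, each symbol of $\beta$ is a subset of the corresponding symbol of $\alpha$.
Thus $\eps$ embeds only itself, and
\begin{equation}
    \label{eq:embed}
    \set{\gamma\mid\gamma\emb\alpha T}=\set{\eps}\cup\set{\beta S\mid\beta\emb\alpha,\ S\subseteq T}.
\end{equation}
A language is \emph{founded} if it contains neither $\eps$ nor any string beginning with the symbol $\emptyset$.
A behavior $\be$ is \emph{monotone-regular} if there are founded regular languages $\lang(x)$, for $x\in\onr$, such that for all nonempty $\alpha$,
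\begin{equation}
    \label{eq:behavior}
    x\in\be(\alpha)\iff\beta\emb\alpha\text{ for some }\beta\in\lang(x).
\end{equation}

\subsection{Positive Neural Networks}

A \emph{positive neural network} $\nw=(\inr,\onr,\aux,\wt)$ has, in addition, a finite set $\aux$ of \emph{auxiliary} neurons, disjoint from $\inr\cup\onr$, and a weight $\wt(z,y)\in[0,1]$ for all $z\in\inr\cup\aux$ and $y\in\aux\cup\onr$.
Self-connections are forbidden: $\wt(y,y)=0$ for $y\in\aux$.

The set $\act(\alpha)\subseteq\aux\cup\onr$ of neurons that are active after reading $\alpha$ is given by $\act(\eps)=\emptyset$ and
\begin{equation}
    \label{eq:step}
    y\in\act(\alpha T)\iff\sum_{z\in T\cup(\act(\alpha)\cap\aux)}\wt(z,y)\geq 1.
\end{equation}
The behavior \emph{defined} by $\nw$ maps each nonempty $\alpha$ to $\nw(\alpha)=\act(\alpha)\cap\onr$.

\subsection{Implementing Behaviors, with Delay}

Only two values of the delay are needed.
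The network implements $\be$ with \emph{zero delay} if it defines $\be$.
It implements $\be$ with \emph{delay $1$} if its output is empty on strings of length one, and $\nw(\alpha T)=\be(\alpha)$ for all nonempty strings $\alpha$ and all symbols $T$.

\section{Expressivity Results}

\subsection{Upper Bound}
\label{sub:upper}

\begin{theorem}
    \label{theo:upper}
    Every positive neural network defines a monotone-regular behavior.
\end{theorem}
\begin{proof}
    For $x\in\onr$, let $\lang(x)$ consist of the strings $\beta$ that begin with a nonempty symbol and satisfy $x\in\act(\beta)$.
    Both conditions are regular, the second because \eqref{eq:step} describes a deterministic automaton on the subsets of $\aux\cup\onr$.
    So $\lang(x)$ is founded and regular.

    Suppose $x\in\act(\alpha)$.
    Leading empty symbols activate no neuron, so deleting them from $\alpha$ leaves a string of $\lang(x)$, which $\alpha$ embeds.

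    For the converse, it suffices that $\beta\emb\alpha$ implies $\act(\beta)\subseteq\act(\alpha)$.
    This is clear for $\beta=\eps$, and it follows in general by induction along \eqref{eq:embed}: as the weights are nonnegative, $\act(\beta)\subseteq\act(\alpha)$ and $S\subseteq T$ imply $\act(\beta S)\subseteq\act(\alpha T)$.
\end{proof}

\subsection{Lower Bound}
\label{sub:lower}

\subsubsection{Clean Automata}

We call an automaton \emph{clean} if $\delta(s,\emptyset)=\emptyset$ and it has no self-loops, i.e., $q\notin\delta(q,S)$ for all $q$ and $S$.%
\footnote{\citet{ameloot2015} also require all states to be reachable. Our theorem therefore covers all automata that are clean in their sense.}

Every founded regular language has a clean automaton.
Indeed, take any automaton for it and delete the transitions that read $\emptyset$ from $s$.
No accepting run uses one, since the run from that point on would accept a string beginning with $\emptyset$.
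Then add a bit that flips on every transition: use states $Q\times\set{0,1}$, start state $(s,0)$, and accepting states $F\times\set{0,1}$, and give $(p,i)$ the successors $\delta(p,S)\times\set{1-i}$ on symbol $S$.
The result is clean and recognizes the same language.

Hence each monotone-regular behavior has an \emph{automaton implementation}: a family $\impl$ of clean automata $\impl(x)$, for $x\in\onr$, recognizing founded languages $\lang(x)$ that satisfy \eqref{eq:behavior}.
Its \emph{total pair count} is $c(\impl)=\sum_{x\in\onr}|\pairs(\impl(x))|$, where
\[
    \pairs(M)=\set{(q,S)\mid q\neq s\text{ and }q\in\delta(Q,S)}.
\]

\subsubsection{Lower Bound Result}

\begin{theorem}
    \label{theo:lower}
    For every monotone-regular behavior $\be$, some positive neural network implements $\be$ with delay $1$.
    Given any automaton implementation $\impl$ of $\be$, we can construct such a network with exactly $c(\impl)$ auxiliary neurons.
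\end{theorem}
\begin{proof}
    It remains to prove the second statement.
    Networks for different output neurons can be placed side by side, sharing only the input neurons.
    So we assume $\onr=\set{x}$ and write $\impl(x)=M=(Q,\Sigma,\delta,s,F)$.
    Note that $s\notin F$, because $\eps\notin\lang(x)$.

    \paragraph*{Positive neural network}
    Let $\aux=\pairs(M)$.
    Give each $y\in\aux\cup\set{x}$ a \emph{test}, consisting of a set of states and a symbol:
    \[
        (P_y,S_y)=
        \begin{cases}
            (\set{p\mid q\in\delta(p,S)},\ S) & \text{if } y=(q,S),\\
            (F,\ \emptyset) & \text{if } y=x.
        \end{cases}
    \]
    Let $b_y=1$ if $s\in P_y$, and $b_y=0$ otherwise.
    Put $h=|\aux|+1$ and $\theta_y=h|S_y|+1-b_y$, and define
    \[
        \wt(z,y)=\frac{1}{\theta_y}\cdot
        \begin{cases}
            h & \text{if } z\in S_y,\\
            1 & \text{if } z=(p,S')\in\aux\text{ with }p\in P_y,\\
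            0 & \text{otherwise.}
        \end{cases}
    \]
    If $S_y\neq\emptyset$ then $\theta_y\geq h$.
    If $S_y=\emptyset$ then $s\notin P_y$, because $\delta(s,\emptyset)=\emptyset$ and $s\notin F$, and so $\theta_y=1$.
    Thus all weights are defined and lie in $[0,1]$.
    There are no self-connections because $M$ has no self-loops.

    \paragraph*{Firing rule}
    Define the set of states \emph{present} after reading $\alpha$ as
    \[
        R(\alpha)=\set{s}\cup\set{q\mid(q,S)\in\act(\alpha)\text{ for some }S}.
    \]
    Fix $y$, $\alpha$, and $T$, and let $k$ count the auxiliary neurons $(p,S')\in\act(\alpha)$ with $p\in P_y$.
    By \eqref{eq:step}, we have $y\in\act(\alpha T)$ exactly when $h|S_y\cap T|+k\geq\theta_y$, that is, when
    \[
        k+b_y>h\,|S_y\setminus T|.
    \]
    The left side is at most $h$, and it is positive exactly when $P_y$ meets $R(\alpha)$.
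    Therefore
    \begin{equation}
        \label{eq:fire}
        y\in\act(\alpha T)\iff S_y\subseteq T\text{ and }P_y\cap R(\alpha)\neq\emptyset.
    \end{equation}

    \paragraph*{Correctness}
    We show by induction on $\alpha$ that
    \begin{equation}
        \label{eq:invariant}
        R(\alpha)=\bigcup_{\beta\emb\alpha}\delta^*(\beta).
    \end{equation}
    For $\alpha=\eps$, both sides are $\set{s}$.
    For the inductive step,
    \begin{align*}
        R(\alpha T)
        &=\set{s}\cup\bigcup_{S\subseteq T}\delta(R(\alpha),S)
            &&\text{by \eqref{eq:fire} and }\aux=\pairs(M)\\
        &=\set{s}\cup\bigcup_{S\subseteq T}\ \bigcup_{\beta\emb\alpha}\delta^*(\beta S)
            &&\text{by the induction hypothesis}\\
        &=\bigcup_{\gamma\emb\alpha T}\delta^*(\gamma)
            &&\text{by \eqref{eq:embed}.}
    \end{align*}
    Now \eqref{eq:fire} for $y=x$, together with \eqref{eq:invariant}, says that $x\in\act(\alpha T)$ exactly when $\alpha$ embeds a string of $\lang(x)$.
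    This is false for $\alpha=\eps$, and for nonempty $\alpha$ it means $x\in\be(\alpha)$.
    So the network implements $\be$ with delay $1$.
\end{proof}

\begin{example}
    Let $\inr=\set{u,v,w}$, and consider the automaton with $F=\set{r}$ and transitions
    \[
        s\xrightarrow{\set{u}}q,\qquad q\xrightarrow{\set{v,w}}r,\qquad r\xrightarrow{\emptyset}q.
    \]
    There are three pairs, so $h=4$, and we obtain the following network.
    \begin{center}
    \begin{tabular}{lcccl}
        neuron $y$ & $P_y$ & $S_y$ & $\theta_y$ & nonzero incoming weights\\
        \hline
        $y_1=(q,\set{u})$ & $\set{s}$ & $\set{u}$ & $4$ & $1$ from $u$\\
        $y_2=(r,\set{v,w})$ & $\set{q}$ & $\set{v,w}$ & $9$ & $4/9$ from $v,w$; $1/9$ from $y_1,y_3$\\
        $y_3=(q,\emptyset)$ & $\set{r}$ & $\emptyset$ & $1$ & $1$ from $y_2$\\
        $x$ & $\set{r}$ & $\emptyset$ & $1$ & $1$ from $y_2$
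    \end{tabular}
    \end{center}
    The four rows come from one formula, whereas each falls under a different case of the original construction.
    \qed
\end{example}

\subsection{Separation}
\label{sub:separation}

The delay in Theorem~\ref{theo:lower} cannot always be avoided.
For completeness, we recall the smallest instance of Example~4.9 of \citet{ameloot2015}.

\begin{example}
    Let $\lang(x)$ consist of the two one-symbol strings $(\set{u_1,u_2})$ and $(\set{u_3,u_4})$, over four distinct input neurons.
    On the first symbol, only input neurons can contribute to $x$.
    With zero delay, $x$ must fire on $\set{u_1,u_2}$ and on $\set{u_3,u_4}$, so the four weights from the inputs to $x$ sum to at least $2$.
    It must stay silent on $\set{u_1,u_3}$ and on $\set{u_2,u_4}$, so the same sum is less than $2$, a contradiction.
    \qed
\end{example}

\subsection{On Zero Delay}
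\label{sub:zero}

A language is \emph{converging} if its strings share a common last symbol.
The following is Theorem~4.11 of \citet{ameloot2015}.

\begin{theorem}
    If a monotone-regular behavior is given by founded regular languages $\lang(x)$ that are all converging, then some positive neural network implements it with zero delay.
\end{theorem}
\begin{proof}
    Let $S$ be a symbol in which all strings of $\lang(x)$ end.
    In the proof of Theorem~\ref{theo:lower}, replace the test of $x$ by
    \[
        (P_x,S_x)=(\set{p\mid\delta(p,S)\cap F\neq\emptyset},\ S).
    \]
    If $S=\emptyset$ then still $s\notin P_x$, so the weights are legal, and \eqref{eq:fire} and \eqref{eq:invariant} hold as before.
    They say that $x\in\act(\alpha T)$ exactly when $S\subseteq T$ and $\beta S\in\lang(x)$ for some $\beta\emb\alpha$.
    By \eqref{eq:embed} and the choice of $S$, this means that $\alpha T$ embeds a string of $\lang(x)$.
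\end{proof}

\begin{remark}
    This also covers a small case that is missed by the proof in the arXiv version of \citet{ameloot2015}.
    For $\lang(x)=\set{(S),(S',S)}$, with $S$ and $S'$ nonempty, their output neuron requires an active auxiliary neuron, and so it stays silent on the input $(S)$.
    Here we have $s\in P_x$, and the start state is always present.
    \qed
\end{remark}

\section{Conclusion and Future Work}
\label{sec:conclusion}

Once the start state is permanently present, the lower bound reduces to the firing rule \eqref{eq:fire} and the invariant \eqref{eq:invariant}.
Two questions of \citet{ameloot2015} are not settled by this proof.

\paragraph*{Characterizing zero delay}
A behavior has a zero-delay implementation when each output can be decided by a single test $(P,S)$.
Threshold neurons can compute more than such tests, so a characterization would have to allow unequal weights on the inputs.

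\paragraph*{Minimal network size}
By \eqref{eq:fire}, neurons with the same test are always active together, so the construction can contain redundant neurons.
It would be interesting to know for which automata substantially fewer than $c(\impl)$ auxiliary neurons suffice at delay $1$.

\end{document}
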